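# A cube-root law for safe sensitivity analysis on data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Okumura, Suzuki and Takeuchi showed how to certify the label that a regularized linear classifier would assign after a small data update, without retraining it. They named stream learning as the next application. We determine how far this application can go.

For each of $T$ i.i.d. instances in $\mathbb R^d$, a method must output the label assigned by regularized logistic regression trained on all earlier instances. We count the rounds in which it returns to the old data. Under a margin condition, their bound needs $O(T^{1/3})$ such rounds in expectation. Our main result is that every method that never errs and keeps $md$ bits of memory needs $\Omega((T/m^2)^{1/3})$ of them. This bound is unconditional and holds up to memory of order $d^2$. A sketched version of their rule matches it up to logarithmic factors, including the dependence on the regularization parameter.

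The barrier comes from the demand for certainty. If an error probability of $1/T$ is allowed on each stream, then $O(\log^2T)$ returns to the data suffice with nearly linear memory.

**Keywords:** Incremental learning, Sensitivity analysis, Stream learning, Logistic regression, Lower bounds

## 1 Introduction

When training instances arrive one at a time, the optimal classifier changes with every arrival. Recomputing it each time means revisiting the whole training set, although the change rarely affects the next prediction. One would like to revisit the data only when necessary, while still predicting exactly as the up-to-date classifier would.

The quick sensitivity analysis of Okumura, Suzuki and Takeuchi [1] offers a way to do this. From the old solution and the new instances alone, it computes a ball that contains the new solution. If the whole ball agrees on a label, no retraining is needed. This conclusion is *safe*, meaning that it holds for every data set with no probability of failure. The ball uses very little information, however, and a better summary of the past might avoid far more retrainings.

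In this paper we show that no safe method with a comparable summary does much better. For fixed regularization and margin parameters, and up to logarithmic factors in the memory, the results are as follows.

| Guarantee | Memory | Expected retrainings in $T$ rounds |
|---|---|---|
| safe | $d$ | $\Theta(T^{1/3})$, attained by the ball of [1] |
| safe | $md$, with $m\ll\min(d,\sqrt T)$ | $\Theta((T/m^2)^{1/3})$ |
| safe | $d^2$ | $O(\log T)$ |
| error probability $1/T$ on every stream | $d$ | $O(\log^2T)$ |

The lower bound allows arbitrary summaries and unlimited computation. It holds on i.i.d. streams, for ordinary logistic regression. The last row shows that on the same streams a small summary is enough to find almost every label, and even to check it with high confidence. It is not enough to be certain of the label.

To our knowledge, neither the exponent $1/3$ nor any lower bound for this problem was known. The closest work falls into three groups.

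- The bounds of [1] were extended in [2, 3] and tightened in [4]. Related bounds have been used to trigger recomputation on streams [5, 6], and to limit relabeling as a model drifts [7]. These works design and analyze particular rules.
- A single pass can match the statistical accuracy of the exact minimizer [8], and the gradient complexity of approximately minimizing every prefix of a stream is studied in [9]. Neither guarantee identifies the minimizer's labels.
- Memory lower bounds are known for streaming SVMs [10], covariance sketches [11] and unlearning [12]. They concern worst-case inputs and do not count returns to the data.

Our upper bounds use known tools. These are a Newton step certified by its gradient residual [13], the Frequent Directions sketch [11], stochastic approximation [14], dyadic blocks as in [15], and a random check in the spirit of Freivalds [16]. The gap between safe and randomized methods resembles the classical gap for equality testing [17]. Our main technical contribution is the lower bound. We show that a typical i.i.d. past can be replaced by another past with the same summary, chosen to move the score of the next instance as far as the upper bound permits.

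Section 2 sets up the problem. Section 3 presents the lower bound and the matching method, Section 4 treats methods that may fail, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Preliminaries and basic idea

### 2.1 Problem setup

A *stream* is a sequence $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,T+1$, with $\|x_i\|\le1$ and $T\ge2$. Fix $\lambda\in(0,1]$, let $\phi(z)=\log(1+e^{-z})$, and define

$$
p_i(\beta)=\phi(y_ix_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad
P_t=\frac1t\sum_{i\le t}p_i,\qquad
\beta_t=\arg\min P_t .
$$

Matrix norms are operator norms. We have $\lambda I\preceq\nabla^2p_i\preceq(\lambda+\frac14)I$ and $\|\beta_t\|\le1/\lambda$, and $\nabla^2p_i$ is 1-Lipschitz.

In round $t=1,\dots,T$, a method receives $x_{t+1}$, must output $\operatorname{sgn}(x_{t+1}^\top\beta_t)$, and then receives $y_{t+1}$. We set $\operatorname{sgn}0=1$.

A method with *memory $M$* carries only $M$ bits from one round to the next. The round number and a random seed are available for free, and computation within a round is unrestricted. Before answering, the method may perform a *retraining*, which gives it access to all earlier instances for that round. Let $R$ be the number of rounds with a retraining.

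A method is *safe* if, on every stream, all its outputs are correct with probability one. Equivalently, it has zero error under every i.i.d. distribution, because every stream has positive probability under its own empirical distribution.

We measure $R$ on streams drawn i.i.d. from an unknown distribution $\mu$. Let $\beta_\infty$ minimize $P_\infty=\mathbb E\,p_1$. For $B\ge40$, let $\mathcal M_B$ be the class of distributions satisfying the margin condition

$$
\Pr(|x^\top\beta|\le r)\le Br\qquad\text{for all }r\ge0\text{ and all }\beta\text{ with }\|\beta-\beta_\infty\|\le1/B. \tag{1}
$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless $\lambda$ and $B$ are declared fixed. The notation $O_*(\cdot)$ hides a factor polynomial in $B/\lambda$. Our bounds are stated in terms of

$$
\Lambda=\lambda(1+\lambda m),\qquad K(m)=\Big(\frac{B^2T}{\Lambda^2}\Big)^{1/3}.
$$

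### 2.2 Ball bounds

For every $a\in\mathbb R^d$, with $g=\nabla P_t(a)$, it is shown in [1, §4] that

$$
\Big\|\beta_t-\Big(a-\frac g{2\lambda}\Big)\Big\|\le\frac{\|g\|}{2\lambda}. \tag{2}
$$

If $a=\beta_\tau$ is an earlier solution, then $tg=\sum_{\tau<i\le t}\nabla p_i(a)$ involves only the new instances. In this case (2) is the main bound of [1].

In particular, (2) gives $\|\beta_t-a\|\le\|g\|/\lambda$. Applying this at $a+\delta$ and using Taylor's theorem, we obtain

$$
\|\beta_t-a-\delta\|\le\lambda^{-1}\big(\|\nabla P_t(a)+\nabla^2P_t(a)\delta\|+\|\delta\|^2\big)\qquad\text{for all }a,\delta. \tag{3}
$$

### 2.3 Basic idea

The following heuristic explains the exponent. Suppose that $t$ is of order $T$ and that the last retraining was $k$ rounds ago. The new gradients add up like a random walk, so the ball (2) has radius about $\sqrt k/T$. This is also the probability that it leaves a label undecided. A retraining is therefore due when $k\cdot\sqrt k/T\approx1$, that is, every $T^{2/3}$ rounds.

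For the lower bound, we draw the inputs from $D\gg m$ unknown directions. A summary of $md$ bits cannot record these directions. Hence a random half of them can be replaced in the old data by nearly orthogonal ones, without changing the summary. We replace the half on which the next input and the recent gradients agree in sign. The resulting changes in curvature then push the next score the same way, and together they move it by about $\sqrt k/(DT)$. A safe method must allow for both pasts.

## 3 The limit of safe sensitivity analysis

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $d\ge C(m+1/\lambda)$ and $T\ge(B/\lambda)^Cm^2$. For every safe method with memory $md$, there is a distribution in $\mathcal M_B$ on which*

$$
\mathbb E R\;\ge\;c\,K(m)=c\Big(\frac{B^2T}{\lambda^2(1+\lambda m)^2}\Big)^{1/3}.
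$$

The proof is in Appendix A.2.

### 3.1 A matching method

The method keeps the last solution $a$ and the gradient $g=\nabla P_t(a)$. When $\lambda m>1$, it also keeps a positive semidefinite matrix $V$ of rank at most $m$. This is the Frequent Directions sketch of $\sum_{i\le t}(\nabla^2p_i(a)-\lambda I)$, recalled in Appendix A.3.

> **Algorithm 1: Lazy($m$), round $t$.** (Round 1 starts at step 3.)
>
> 1. If $\lambda m\le1$, set $\hat\beta=a-g/(2\lambda)$ and $r=\|g\|/(2\lambda)$. Otherwise set $\hat\beta=a-(\lambda I+V/t)^{-1}g$ and $r=\|g\|/(\lambda^2m)+\|g\|^2/\lambda^3$.
> 2. If $|x_{t+1}^\top\hat\beta|>r\|x_{t+1}\|$, output $\operatorname{sgn}(x_{t+1}^\top\hat\beta)$ and go to step 4.
> 3. Retrain: set $a=\beta_t$, recompute $g$ and $V$, and output $\operatorname{sgn}(x_{t+1}^\top a)$.
> 4. Update $g$ and $V$ with $(x_{t+1},y_{t+1})$.

Lazy(1) is the label test of [1], followed by a retraining whenever the test is inconclusive. We write Lazy($\infty$) for the version that keeps the whole Hessian and uses $r=\|g\|^2/\lambda^3$. Let $q=\log(dT/\lambda)$.

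**Theorem 2.** *For every integer $m\ge1$, Lazy($m$) can be implemented as a safe method with memory $O(mdq)$. On every distribution in $\mathcal M_B$ it satisfies*

$$
\mathbb ER\le O(K(m))+O_*(\log T).
$$

*Lazy($\infty$) is safe, uses memory $O(d^2q)$, and satisfies $\mathbb ER=O_*(\log T)$.*

The leading terms in Theorems 1 and 2 agree in all four parameters $T$, $m$, $\lambda$ and $B$. The memory differs by the factor $q$, the number of bits per stored coordinate. For $m\le1/\lambda$, the quantity $K(m)$ is within a constant factor of $K(1)$. Thus even $d/\lambda$ bits cannot improve the leading term achieved by the two stored vectors of [1] by more than a constant factor.

### 3.2 Linear and quadratic memory

In this subsection $\lambda$ and $B$ are fixed and $T\to\infty$. Both corollaries follow by substitution.

**Corollary 3.** *Let $\log^2T\le d\le T^{O(1)}$. The label test of [1] uses memory $O(d\log T)$ and needs $O(T^{1/3})$ retrainings in expectation. Every safe method with memory $O(d\log T)$ needs $\Omega(T^{1/3}/\log^{2/3}T)$ on some distribution in $\mathcal M_B$.*

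In moderate dimension, extra memory barely helps until the whole Hessian fits.

**Corollary 4.** *Let $d\to\infty$ with $d=T^{o(1)}$. Every safe method with memory $cd^2$ needs $T^{1/3-o(1)}$ retrainings in expectation on some distribution in $\mathcal M_B$. With memory $O(d^2\log T)$, an expected $O(\log T)$ retrainings suffice.*

## 4 Tightening the bounds via a randomly checked suboptimal solution

Section 4 of [1] tightens the ball by evaluating the gradient at a suboptimal solution. Both finding that solution and evaluating its gradient normally require the old data. We show that both steps can avoid the old data if a small failure probability is accepted.

**Theorem 5.** *For every $\alpha\in(0,1)$ there is a method with memory $O(dq\log(T/\alpha))$ such that:*

1. *on every fixed stream, all $T$ outputs are correct with probability at least $1-\alpha$;*
2. *on every distribution in $\mathcal M_B$, $\mathbb ER=O_*(\log^2T)$.*

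The method approximates the Newton step by using later instances as samples of the Hessian. A block of $j$ gradients has a sum of norm about $\sqrt j$. The next $j$ instances suffice to apply the inverse Hessian to this sum with relative error $1/\sqrt j$, and hence with bounded absolute error. Logarithmically many blocks cover all the new instances. A random projection of the true Hessian then checks the candidate, so correctness does not depend on the stream being i.i.d. The details are in Appendix A.4.

For example, fix $\lambda$ and $B$, and take $\alpha=1/T$ and $\log^3T\le d\le T^{O(1)}$. Theorem 5 gives $O(\log^2T)$ retrainings. By Theorem 1, a safe method with the same memory needs $\Omega(T^{1/3}/\log^{4/3}T)$.

## 5 Conclusions and future works

We determined, up to logarithmic factors, how often a safe method must return to the data in order to reproduce the labels of regularized logistic regression on a stream. With linear memory, the ball of [1] already achieves the optimal exponent. A polynomial improvement requires polynomially more memory, room for the whole Hessian, or a positive failure probability.

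The lower bound counts rounds with access to old data. It does not bound the number of instances read in such a round. We also leave open the exact logarithmic factors, the optimality of $\log^2T$ in Theorem 5, and the corresponding trade-off for hinge-type losses.

## A Proofs

### A.1 Common estimates

Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$ and $S_t=\sum_{i\le t}\nabla p_i(\beta_\infty)$. On an i.i.d. stream, the summands are independent and centered, with second moment at most 1. The same holds for the centered Hessians in Frobenius norm. Together with (2), this gives

$$
\begin{gathered}
\|\beta_t-\beta_\infty\|\le\frac{\|S_t\|}{\lambda t},\qquad \|S_t-S_n\|_{\rm rms}\le\sqrt{t-n},\\
\Big\|\sum_{n<i\le t}\big(\nabla^2p_i(\beta_\infty)-\nabla^2P_\infty(\beta_\infty)\big)\Big\|_{\rm rms}\le\sqrt{t-n}.
\end{gathered}\tag{4}
$$

Let $r\ge0$ be any function of the first $t$ instances. By (1), (4) and Chebyshev's inequality,

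$$
\Pr\big(|x_{t+1}^\top\beta_t|\le2r\big)\le2B\,\mathbb Er+\frac{B^2}{\lambda^2t}. \tag{5}
$$

If a ball of radius $r$ contains $\beta_t$ and leaves the label of $x_{t+1}$ undecided, then the event in (5) occurs.

### A.2 Proof of Theorem 1

We choose large absolute constants $C_1$, $C_2$ and $C$, in that order. Put

$$
M=md,\qquad d'=d-1,\qquad D=\lceil C_1(m+1/\lambda)\rceil,\qquad k=\big\lceil C_2(\lambda^2DT/B)^{2/3}\big\rceil .
$$

Then $\lambda^2D\le2C_1\Lambda\le4C_1m$. The hypotheses give $d'\ge C_1D$ and $k\le T/4$.

**Step 1: the distributions.** Let $\mathcal U$ be the set of matrices $U=(u_1,\dots,u_D)\in\{\pm1/\sqrt{d'}\}^{d'\times D}$ with $\|U\|^2\le5/4$. A uniformly random matrix with these entries has norm $1+O(\sqrt{D/d'})$ with probability at least $1/2$ [18, Theorem 4.6.1]. So $\mathcal U$ contains at least half of all such matrices.

Each instance is generated from latent variables $(\xi,y,s)$. Here $\xi$ is uniform on $[-\frac12,\frac12]$ and $\Pr(y=1\mid\xi)=\frac12+\theta\xi$. The vector $s\in\{\pm1\}^D$ is uniform and independent of $(\xi,y)$. Let $\mu_U$ be the law of $(x,y)$, where

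$$
x=(\xi,\bar x),\qquad \bar x=\frac{Us}{2\sqrt D}.
$$

Then $\|x\|\le1$. A bar will always denote the last $d'$ coordinates. Set

$$
b=\frac3B,\qquad\theta=12\lambda b+12\,\mathbb E\Big[\xi\Big(\frac1{1+e^{-b\xi}}-\frac12\Big)\Big].
$$

We have $0<\theta\le12.25\,b<1$. This choice of $\theta$ makes $\nabla P_\infty(b,0)=0$, so $\beta_\infty=(b,0)$ for every $U$.

Any $\beta$ within $1/B$ of $\beta_\infty$ has first coordinate at least $2/B$. Conditioning on $s$ therefore gives (1), so $\mu_U\in\mathcal M_B$. Finally,

$$
\nabla^2P_\infty(\beta_\infty)=\operatorname{diag}(h_0,\bar H),\qquad \bar H=\lambda I+\frac hD\,UU^\top,
$$

where $h_0\ge\lambda$ and $h=\frac14\mathbb E\phi''(b\xi)\in[\frac1{20},\frac1{16}]$ do not depend on $U$.

Draw $U$ uniformly from $\mathcal U$. It suffices to bound $\mathbb ER$ on average over $U$.

**Step 2: ambiguous rounds.** The rounds in $[T/2,T]$ contain at least $T/(8k)$ disjoint windows $[n,n+2k)$. Fix one of them. Let $\Xi$ consist of the seed and the latent variables of the first $n$ instances. The memory state at the start of round $n$ is a function $Z=Z(U,\Xi)$ with at most $2^M$ values.

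For $U'\in\mathcal U$, the *hybrid stream* uses the same latent variables as the actual stream. It builds the first $n$ inputs with $U'$ and the remaining inputs with $U$. Denote its objectives and solutions by $P_t'$ and $\beta_t'$.

Call a round $t$ of the window *ambiguous* if some $U'\in\mathcal U$ satisfies

$$
Z(U',\Xi)=Z(U,\Xi)\qquad\text{and}\qquad\operatorname{sgn}(x_{t+1}^\top\beta'_t)\ne\operatorname{sgn}(x_{t+1}^\top\beta_t).
$$

Suppose that round $t$ is ambiguous and that the method does not retrain in rounds $n,\dots,t$. Then it behaves identically on both streams during these rounds, so it errs on one of them. There are finitely many hybrids, and by Fubini's theorem a safe method is almost surely correct on all of them. Hence a window with an ambiguous round almost surely contains a retraining.

**Step 3: another past with the same state.** Fix $t\in[n+k,n+2k)$ and define

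$$
w_i=y_i\phi'(y_ib\xi_i),\qquad\sigma=\sum_{n<i\le t}w_is_i,\qquad\chi_j=s_{t+1,j}\operatorname{sgn}\sigma_j,\qquad J=\{j:\chi_j=1\}.
$$

Here $\frac13\le|w_i|\le\frac23$, and almost surely no $\sigma_j$ is zero. The vector $\chi$ is uniform on $\{\pm1\}^D$. It is independent of the collection formed by $U$, $\Xi$ and the latent variables of instances $n+1,\dots,t$.

Let $\mathcal G=(\Xi,Z,\chi,(u_j)_{j\notin J})$. Using fresh randomness, draw $U'$ from the conditional law of $U$ given $\mathcal G$. This construction has three properties.

- **(a)** Almost surely $Z(U',\Xi)=Z$, and $u_j'=u_j$ for $j\notin J$.
- **(b)** The pair $(U',\Xi)$ has the same law as $(U,\Xi)$.
- **(c)** The tuple $(U,U',\Xi,\chi)$ is independent of the latent variables of instances $n+1,\dots,t$. The variable $\xi_{t+1}$ is independent of all of these.

We claim that

$$
\mathbb E\sum_{j\in J}\|U'^\top u_j\|^2\le\frac D{16}. \tag{6}
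$$

Given $(\Xi,\chi)$, the matrix $U$ has entropy at least $Dd'-1$ bits. Revealing $Z$ and the columns outside $J$ removes at most $M+(D-|J|)d'$ bits. So the conditional law of $(u_j)_{j\in J}$ given $\mathcal G$ has expected Kullback–Leibler divergence at most $M+1$ from the uniform law. Conditioning also on $U'$ does not change this conditional law.

Now fix $U'\in\mathcal U$. Let $u$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$ and let $\gamma\sim N(0,I_D)$. Using $\cosh z\le e^{z^2/2}$,

$$
\mathbb E\,e^{d'\|U'^\top u\|^2/8}=\mathbb E\,e^{\sqrt{d'}u^\top U'\gamma/2}\le\mathbb E\,e^{\|U'\gamma\|^2/8}=\det\big(I-\tfrac14U'^\top U'\big)^{-1/2}\le e^{D/4}.
$$

The last step uses $\|U'\|^2\le5/4$ and $\operatorname{tr}U'^\top U'=D$. Apply the Gibbs inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^f$, with $\pi$ the uniform law. It bounds the left side of (6) by

$$
\frac8{d'}\Big(M+1+\frac{D^2}4\Big)\le\frac{26D}{C_1}.
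$$

This proves (6).

**Step 4: linearization.** Put

$$
\bar H'=\lambda I+\frac hD\Big(\frac ntU'U'^\top+\frac{t-n}tUU^\top\Big),
$$

$$
\delta=-\operatorname{diag}(h_0,\bar H)^{-1}\nabla P_t(\beta_\infty),\qquad\delta'=-\operatorname{diag}(h_0,\bar H')^{-1}\nabla P'_t(\beta_\infty).
$$

By (b), we may apply (4) separately to the first $n$ hybrid instances and to the remaining ones. Thus $\nabla P'_t(\beta_\infty)$ and $\nabla^2P'_t(\beta_\infty)-\operatorname{diag}(h_0,\bar H')$ both have rms norm at most $2/\sqrt t$. From (3) and Cauchy–Schwarz,

$$
\|\delta'\|_{\rm rms}=O_*(T^{-1/2}),\qquad\mathbb E\|\beta'_t-\beta_\infty-\delta'\|=O_*(1/T). \tag{7}
$$

The same bounds hold without primes.

The first coordinates of $\delta$ and $\delta'$ coincide. The last $d'$ coordinates of $\nabla P_t'(\beta_\infty)$ equal $(U'\sum_{i\le n}w_is_i+U\sigma)/(2t\sqrt D)$, and likewise for $P_t$ with $U$ in place of $U'$. Using $\bar H^{-1}-\bar H'^{-1}=\bar H^{-1}(\bar H'-\bar H)\bar H'^{-1}$, we obtain

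$$
\bar x_{t+1}^\top(\bar\delta'-\bar\delta)=\underbrace{\frac{hn}{4\lambda^2D^2t^2}\,s_{t+1}^\top Q\sigma}_{F}+s_{t+1}^\top v. \tag{8}
$$

Here $v$ depends only on $(U,U',\Xi)$, and

$$
Q=U^\top(\lambda\bar H^{-1})(U'U'^\top-UU^\top)(\lambda\bar H'^{-1})U .
$$

**Step 5: the scores differ.** The matrices $\lambda\bar H^{-1}$ and $\lambda\bar H'^{-1}$ have norm at most 1 and lie within $1/(8\lambda D)$ of $I$. Hence $\|Q\|\le2$ and

$$
\Big|Q_{jj}-\big(\|U'^\top u_j\|^2-\|U^\top u_j\|^2\big)\Big|\le\frac1{16}.
$$

We always have $1\le\|U^\top u_j\|^2\le5/4$. For $j\notin J$, property (a) gives $\|U'^\top u_j\|^2\ge1$. Together with (6) and $\mathbb E|J|=D/2$, this yields

$$
\mathbb E\sum_j\chi_jQ_{jj}\le\Big(\frac D{16}-\frac D2\Big)+\frac14\cdot\frac D2+\frac D{16}=-\frac D4 .
$$

Since $s_{t+1,j}=\chi_j\operatorname{sgn}\sigma_j$, property (c) gives

$$
\mathbb E[s_{t+1,j}\,\sigma_l\mid U,U',\Xi,\chi]=\chi_j\,\mathbf 1\{j=l\}\,\mathbb E|\sigma_1| .
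$$

Khintchine's inequality gives $\mathbb E|\sigma_1|\ge\sqrt k/6$, and we also have $\mathbb E\|\sigma\|^2\le Dk$. Therefore $Y=-s_{t+1}^\top Q\sigma/(D\sqrt k)$ satisfies $\mathbb EY\ge1/24$ and $\mathbb EY^2\le4$. By the Paley–Zygmund inequality,

$$
\Pr(|Y|\ge1/50)\ge10^{-4}=:4c_1 .
$$

Since $h\ge1/20$ and $n/t^2\ge1/(2T)$, on this event we have

$$
|F|\ge\Delta:=\frac{\sqrt k}{8000\,\lambda^2DT}.
$$

Now negate $s_{n+1},\dots,s_{t+1}$ while keeping $(U,U',\Xi,\chi)$ fixed. This preserves the joint law and the value of $F$, and it negates $s_{t+1}^\top v$. Since $\max(|F+z|,|F-z|)\ge|F|$ for every $z$, equation (8) gives

$$
\Pr\big(|\bar x_{t+1}^\top(\bar\delta'-\bar\delta)|\ge\Delta\big)\ge2c_1. \tag{9}
$$

**Step 6: the labels differ.** For $\beta=(\beta^{(0)},\bar\beta)$ within $b/4$ of $\beta_\infty$, let

$$
f(\beta)=-\bar x_{t+1}^\top\bar\beta/\beta^{(0)}.
$$

This is the value of $\xi_{t+1}$ at which the label changes. On this ball, $|f|\le1/3$ and $f$ is $(2/b)$-Lipschitz.

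By (7) and Markov's inequality, the following hold outside an event of probability $c_1$. Both $\delta$ and $\delta'$ have norm $O_*(T^{-1/2})$, and both linearization errors are $O_*(1/T)$. In particular, $\beta_t$, $\beta'_t$, $\beta_\infty+\delta$ and $\beta_\infty+\delta'$ all lie in the ball.

Combine this with (9), recalling that $\delta$ and $\delta'$ have the same first coordinate. We obtain an event $\mathcal E_t$ of probability at least $c_1$, not involving $\xi_{t+1}$, on which

$$
|f(\beta_t)-f(\beta'_t)|\ge\frac\Delta{2b}-O_*(1/T)\ge\frac{\Delta}{4b}=:p .
$$

The last inequality holds for large $C$, because $T\Delta=\Omega\big((T/(Bm^2))^{1/3}\big)$ and $T\ge(B/\lambda)^Cm^2$.

If $\xi_{t+1}$ falls strictly between the two thresholds, then round $t$ is ambiguous by (a). Let $\mathcal F_t$ be generated by $U$, the seed and the latent variables of the first $t$ instances. We have shown that

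$$
\pi_t:=\Pr(\text{round }t\text{ is ambiguous}\mid\mathcal F_t)\ge p\Pr(\mathcal E_t\mid\mathcal F_t).
$$

**Step 7: counting.** In this step, sums and products run over $t\in[n+k,n+2k)$. The variable $X=\frac1k\sum_t\Pr(\mathcal E_t\mid\mathcal F_t)$ lies in $[0,1]$ and has mean at least $c_1$. So $\Pr(X\ge c_1/2)\ge c_1/2$.

Ambiguity of round $t$ is $\mathcal F_{t+1}$-measurable, and $(1-\pi_t)e^{\pi_t}\le1$. Successive conditioning gives

$$
\mathbb E\prod_te^{\pi_t}\,\mathbf 1\{\text{round }t\text{ is not ambiguous}\}\le1 .
$$

Hence the probability that $X\ge c_1/2$ and none of these rounds is ambiguous is at most $e^{-c_1kp/2}$. Since $kp\ge C_2^{3/2}/96000$, this is at most $c_1/4$ for large $C_2$.

Each window therefore contains a retraining with probability at least $c_1/4$. Summing over the windows gives

$$
\mathbb ER\ge\frac{c_1T}{32k}\ge c\,K(m). \qquad\blacksquare
$$

### A.3 Proof of Theorem 2

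We work in exact arithmetic here and treat rounding in Appendix A.5.

**Safety.** The sketch starts at zero and processes one instance at a time. It adds the rank-one matrix $\nabla^2p_i(a)-\lambda I$, whose trace is at most $1/4$. If the rank becomes $m+1$, it subtracts the smallest nonzero eigenvalue from all the nonzero eigenvalues.

Each subtracted matrix has trace equal to $m+1$ times its norm, and the total subtracted trace is at most $t/4$. Thus

$$
\|\nabla^2P_t(a)-(\lambda I+V/t)\|\le\frac1{4(m+1)}. \tag{10}
$$

The step $\delta=-(\lambda I+V/t)^{-1}g$ has norm at most $\|g\|/\lambda$. By (3) and (10), or by (2) when $\lambda m\le1$, we have $\|\beta_t-\hat\beta\|\le r$. So the method is safe. In both cases,

$$
r\le\frac{2\|g\|}\Lambda+\frac{\|g\|^2}{\lambda^3}. \tag{11}
$$

For Lazy($\infty$), the same holds with $\Lambda=\infty$.

**Cost.** Let $N$ be a power of two. Split the rounds in $[N,2N)$ into consecutive windows of length

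$$
k=\big\lfloor\min\{(\Lambda N/B)^{2/3},\,\lambda^2N\}\big\rfloor ,
$$

where the last window may be shorter. We have $k\ge1$ except during the first $O_*(1)$ rounds.

Charge one unit for the first retraining in each window. At any later round $t$ of a window starting at $n$, we have $a=\beta_\tau$ for some $\tau\in[n,t]$. Since $\nabla p_i$ is 2-Lipschitz, (4) gives

$$
\|g\|\le\Gamma_t:=\frac1N\max_{n\le\tau\le t}\Big(\|S_t-S_\tau\|+\frac{2k\|S_\tau\|}{\lambda N}\Big).
$$

By Doob's $L^2$ inequality and $k\le\lambda^2N$, we have $\|\Gamma_t\|_{\rm rms}\le10\sqrt k/N$. Substitute $\Gamma_t$ into (11) and apply (5). The expected number of retrainings in $[N,2N)$ is then at most

$$
\Big\lceil\frac Nk\Big\rceil+\frac{40B\sqrt k}\Lambda+\frac{200Bk}{\lambda^3N}+\frac{B^2}{\lambda^2}
=O\Big(\Big(\frac{B^2N}{\Lambda^2}\Big)^{1/3}\Big)+O_*(1).
$$

Summing over the powers of two $N\le T$ proves the theorem. $\blacksquare$

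### A.4 Proof of Theorem 5

The method retrains at each round $n$ that is a power of two, and sets $a=\beta_n$. Any other retraining only answers the current query and does not affect the stored quantities. Consider a round $t\in(n,2n)$, and put

$$
A_i=\nabla^2p_i(a),\qquad G_t=\sum_{n<i\le t}\nabla p_i(a)=t\nabla P_t(a).
$$

Throughout this proof, expectations refer to an i.i.d. stream, for which we write $H=\nabla^2P_\infty(a)$.

**Solving one block.** Let $I$ be a block of consecutive indices in $(n,2n)$, and let $v=\sum_{i\in I}\nabla p_i(a)$. By (4),

$$
\|v\|_{\rm rms}\le\sqrt{|I|}+\frac{2|I|}{\lambda\sqrt n}\le\frac{3\sqrt{|I|}}\lambda. \tag{12}
$$

Starting from $z_0=0$, use the $|I|$ instances that follow the block to run

$$
z_j=z_{j-1}-\eta_j(A_{\max I+j}\,z_{j-1}-v),\qquad\eta_j=\frac2{\lambda(j+j_0)},\qquad j_0=\frac8{\lambda^2}. \tag{13}
$$

Call the result $z_I$.

Condition on the instances up to $\max I$. The matrices in (13) are then independent, with mean $H$, norm at most $5/4$, and distance at most $1/4$ from $H$. Let $z^*=H^{-1}v$, and let $e_j$ be the conditional mean of $\|z_j-z^*\|^2$. Since $\eta_j\le\lambda/4$,

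$$
e_j\le(1-2\eta_j\lambda+4\eta_j^2)e_{j-1}+\eta_j^2\|z^*\|^2\le\Big(1-\frac2{j+j_0}\Big)e_{j-1}+\frac{j_0\|z^*\|^2}{2(j+j_0)^2}.
$$

By induction, $e_j\le j_0\|z^*\|^2/(j+j_0)$. Together with (12), this gives

$$
\|z_I-H^{-1}v\|_{\rm rms}=O_*(1). \tag{14}
$$

**Combining blocks.** For each level $l\ge0$, partition the indices after $n$ into consecutive blocks of length $2^l$. Solve each block while the next one arrives. Each level needs five vectors: the current sum, the previous sum, the iterate, and the last two results.

Let $k=t-n$ and $k_l=2^l\max(\lfloor k/2^l\rfloor-1,0)$. The interval $(n+k_{l+1},n+k_l]$ is either empty or consists of the last one or two solved blocks of level $l$. These intervals partition $(n,t-1]$.

Let $\hat z_t$ be the sum of the corresponding $O(\log2t)$ results, and set $\delta_t=-\hat z_t/t$. The only omitted gradient is $\nabla p_t(a)$, which has norm at most 2. By (12) and (14),

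$$
\|\hat z_t-H^{-1}G_t\|_{\rm rms}=O_*(\log2t),\qquad\|\delta_t\|_{\rm rms}=O_*(t^{-1/2}).
$$

By (4) and the Lipschitz continuity of the Hessians, $\|\nabla^2P_t(a)-H\|_{\rm rms}=O_*(t^{-1/2})$. Consider the residual

$$
\rho_t:=\nabla P_t(a)+\nabla^2P_t(a)\delta_t=\tfrac1tH(H^{-1}G_t-\hat z_t)+(\nabla^2P_t(a)-H)\delta_t .
$$

By Cauchy–Schwarz,

$$
\mathbb E\big(\|\rho_t\|+\|\delta_t\|^2\big)=O_*\Big(\frac{\log2t}t\Big). \tag{15}
$$

**Checking the candidate.** Let $W\in\{\pm1\}^{d\times\nu}$ be uniformly random, with $\nu=\lceil24\ln(2T/\alpha)\rceil$. For each fixed vector $\rho$,

$$
\tfrac12\|\rho\|\le\|W^\top\rho\|/\sqrt\nu\le2\|\rho\| \tag{16}
$$

holds with probability at least $1-2e^{-\nu/24}\ge1-\alpha/T$ [19].

The method maintains $G_t$ and $\sum_{i\le t}A_iW$, initializing the latter during the retraining at round $n$. It can therefore compute $W^\top\rho_t$. It tests the label using the ball with center $a+\delta_t$ and radius

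$$
r_t=\lambda^{-1}\big(2\|W^\top\rho_t\|/\sqrt\nu+\|\delta_t\|^2\big),
$$

and retrains if the test is inconclusive.

On any fixed stream, the vectors $\rho_t$ do not depend on $W$. So (16) holds for all of them with probability at least $1-\alpha$. In that case (3) shows that every ball contains $\beta_t$. This proves part 1.

When (16) holds for $\rho_t$, we also have $r_t\le\lambda^{-1}(4\|\rho_t\|+\|\delta_t\|^2)$. By (5) and (15), the test in round $t$ is inconclusive with probability at most $\alpha/T+O_*(t^{-1}\log2t)$. Summing over $t$ and adding the $O(\log T)$ scheduled retrainings proves part 2. The method stores $O(\log T+\nu)$ vectors. $\blacksquare$

### A.5 Finite precision

Store $V$ through a factor with at most $\min(m,d)$ columns. On every stream, all vectors stored in Appendices A.3 and A.4 have norm $(dT/\lambda)^{O(1)}$. After each update, round them deterministically to accuracy $(\lambda/(dT))^{C'}$, where $C'$ is a large constant. This takes $O(q)$ bits per coordinate.

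The rounding errors accumulate additively. This is clear for running sums. It holds for (13) because $0\preceq I-\eta_jA_i\preceq I$. It holds for (10) because that argument only adds up the norms and traces of the changes made to $V$.

The inequalities (2) and (3) are valid at the rounded values of $a$ and $\delta$. For large $C'$, enlarging each radius by $1/T$ therefore preserves its validity, and the upper bounds on the radii grow by $O(1/T)$. By (5), this adds $O(B)$ expected retrainings. In Appendix A.4, the rounded $a$ and $\delta_t$ remain independent of $W$. Thus Theorems 2 and 5 hold with the stated numbers of bits.
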